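# Modulating function based observer with exact fixed-time convergence under a Nyquist-type sampling bound for LTV systems with Lipschitz output injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies state estimation from irregular samples for single-output, strongly observable linear time-varying (LTV) systems with a globally Lipschitz output injection. Noack, N'Doye, Reger and Laleg-Kirati obtained exponential convergence when the largest sampling gap $\overline T$ satisfies a small-gain condition $\overline T\lambda<1$. We construct an observer whose estimate is the limit of a geometrically convergent iteration of modulating function formulas. First, for $\overline T<\pi/\rho$, with $\rho$ computed from the Lipschitz constants of the companion form, it recovers the undisturbed state exactly after an explicit fixed time. Under noise and disturbances, the error bound involves only the current window. Next, we show that this sampling bound is optimal for several classes. In particular, for $y^{(n)}=\phi_0(y,u,t)$ with $n$ even and Lipschitz constant $\ell$, the critical gap of the class is exactly $\pi\ell^{-1/n}$. Finally, for every plant and kernel of the earlier theorem, a variant of the observer converges exponentially under $\overline T\lambda<\pi$, with a larger guaranteed rate. For the pendulum example of that work, the certified gap increases from $0.042$ to $0.966$, while exact reconstruction is impossible at $1.01$.

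## 1 Introduction

Modulating function (MF) observers express the state as an integral of the input and output over a finite window. With a continuously measured output, they are exact once the window is full. Sampling removes this property, since both the integral and the nonlinearity require output values that were never measured.

The usual remedy is the inter-sample output predictor of Karafyllis and Kravaris [2], later generalized in [3]. Mazenc, Malisoff and Niculescu [4,5] coupled it with a delay-based exact observer and obtained an exponential rate that grows as the sampling gaps shrink. Noack, N'Doye, Reger and Laleg-Kirati [1], whose work is our starting point, coupled it with an MF observer. Their Theorem 2 gives exponential input-to-state stability if

$$\overline T\lambda<1,\qquad \lambda=\|C\|L_\phi+\|CAP\|_\infty T_\varphi(\bar\eta_a+\bar\eta_\phi L_\phi).\tag{1}$$

Here $T_\varphi$ is the horizon of the kernel, $\bar\eta_a,\bar\eta_\phi$ are its gains, and the plant data are defined in Section 2. Hybrid designs such as [6] likewise give sufficient conditions for exponential convergence. These results do not provide exact reconstruction, and their conditions are not shown to be necessary.

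For linear time-invariant (LTI) plants, observability from irregular samples is treated in [7], and fixed-time sampled-data designs are available [8]. For nonlinear plants, Newton observers [9] and moving horizon estimators [10] start from an observability or detectability hypothesis. Observability from $n$ samples can be checked by the classical uniqueness tests for multipoint problems [11,12]. These exclude $n$ zeros anywhere in an interval, which is conservative at higher order. For instance, $y^{(4)}=\ell y$ has a solution with two double zeros about $4.73\,\ell^{-1/4}$ apart. Such a test on three consecutive gaps therefore cannot certify more than $\overline T=1.58\,\ell^{-1/4}$. The true limit turns out to be $\pi\ell^{-1/4}$.

Our approach rests on Wirtinger's inequality, which has been used in irregular sampling [13] and in sampled-data control [14]. We borrow from Kulikov, Nazarov and Sodin [15, Lemma 3 and Section 5.1] its combination with a tangent line in the frequency variable and with sliding cutoffs. Spline kernels [16], discounted least squares [10] and fixed-point state estimation [17] are also established ideas. The new step is a Gaussian-weighted inequality on a finite past window. It retains the constant $\pi$, needs no condition on the state at the ends of the window, and makes the nonlinear estimation problem a contraction.

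The results are as follows.

1. Every plant considered in [1, Theorem 2] admits exact fixed-time reconstruction under an explicit bound $\overline T<\pi/\rho$. No lower bound on the gaps is needed (Theorem 2).
2. For every kernel, condition (1) can be relaxed to $\overline T\lambda<\pi$ if exponential convergence suffices. For a constant linear part, we also give a frequency criterion (Theorem 3, Corollaries 1 and 2).
3. We determine the critical gap exactly for two families of plants, and bound it on both sides for two more (Theorem 4).

The observer needs more computation than that of [1], and exactness refers to the limit of its iteration. We do not claim smaller noise gains.

Section 2 constructs the observer. Section 3 establishes the sampling bounds and their sharpness. Section 4 treats the implementation and the two examples of [1], and Section 5 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_2$ is the $\mathcal L_2$ norm, and $\|\cdot\|_\infty$ is the supremum over time. $\mathcal H^1$ is the space of absolutely continuous functions that lie in $\mathcal L_2$ together with their derivative. The unit vectors are $e_k$, and $S$ is the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. $K$ denotes constants that depend only on the plant and the design, and not on the time, the schedule, the signals or the initial state.

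## 2 Algebraic Observer Design

### 2.1 Sampled-data Problem Setup

Consider the system

$$\dot x=A(t)x+\phi(y,u,t)+Ed,\qquad y=Cx,\qquad \tilde y(t_i)=y(t_i)+\nu_i,\tag{2}$$

with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R$, a known input $u$ and a bounded continuous matrix $A$. The disturbance $d$ and the functions $t\mapsto\phi(y,u(t),t)$ are locally integrable.

**Assumption 1.**

(i) There is a Lyapunov transformation $P(t)$, meaning that $P$, $P^{-1}$ and $\dot P$ are bounded, with $P^{-1}(AP-\dot P)=S-a(t)e_1^\top$ and $CP=e_1^\top$.

(ii) The schedule satisfies $0\le t_0\le\overline T$, $0<t_{i+1}-t_i\le\overline T$ and $t_i\to\infty$.

(iii) $\phi$ is Lipschitz in $y$ with constant $L_\phi>0$, uniformly in $(u,t)$.

This is Assumption 3 of [1] without the minimal gap. Part (i) is the consequence of strong observability used there.

A *representation* of (2) is a system

$$\dot z=F(t)z+\psi(y,t)+\delta,\qquad y=Hz,\tag{3}$$

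with $H$ constant, obtained by a Lyapunov transformation and by moving a bounded linear output injection between the linear part and the nonlinearity. Thus $\|\delta\|\le K\|d\|$. It comes with a constant matrix $B$ such that

$$\psi(y_1,t)-\psi(y_2,t)=Bw\quad\text{for some } w \text{ with }\|w\|\le|y_1-y_2|.\tag{4}$$

We always take the $w$ of least norm, which depends measurably on the arguments.

One representation is (2) itself, with $B=L_\phi I$. Another is the observability companion form (OCF), in which $x=Pz$ and

$$F=S,\qquad H=e_1^\top,\qquad\psi=P^{-1}\phi-a(t)y.\tag{5}$$

In every representation, for each $T_o>0$ there is $K_o$ such that

$$\|\zeta(t)\|\le K_o\big(\|H\zeta\|_2+\|\dot\zeta-F\zeta\|_2\big)\qquad\text{for } t\ge T_o,\ \zeta\in\mathcal H^1[t-T_o,t].\tag{6}$$

For (5), this follows from the invertibility of the observability Gramian. Lyapunov transformations and bounded output injections only change the constant.

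### 2.2 Weighted Sampling Inequalities

Fix a horizon $T>\overline T$ and a time $t\ge T$, and let $\mathcal I=[t-T,t]$. Let $s_1<\dots<s_N$ be the sampling instants in $(t-T,t]$. Put $s_0=t-T$, $s_{N+1}=t$ and $\Delta_j=s_{j+1}-s_{j-1}$. All gaps $s_{j+1}-s_j$ are at most $\overline T$, and $\sum_j\Delta_j\le2T$.

A *weight* $\gamma(s)$ is a positive continuous function of $s-t$. Define

$$\|v\|_\gamma^2=\int_{\mathcal I}\gamma\|v\|^2\,\mathrm ds,\qquad [v]_\gamma^2=\sum_{j=1}^N\Delta_j\gamma(s_j)v(s_j)^2,$$

and write $[v]$ when $\gamma\equiv1$.

**Lemma 1 (Wirtinger inequality with sample terms).** *Let $0<\Omega<\pi/\overline T$ and $\mu=(\Omega/\overline T)\tan(\Omega\overline T/2)$. For $v\in\mathcal H^1(\mathcal I)$,*

$$\int_{s_1}^{s_N}(\Omega^2v^2-\dot v^2)\,\mathrm ds\le\mu[v]^2 .$$

*If $v$ vanishes at both ends of $\mathcal I$, the same holds for the integral over $\mathcal I$.*

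*Proof.* On a gap $[s',s'']$, let $R(s)=\Omega\tan\big(\Omega(s-\frac{s'+s''}2)\big)$. Since $\dot R=\Omega^2+R^2$, integration by parts gives

$$0\le\int_{s'}^{s''}(\dot v+Rv)^2=\int_{s'}^{s''}(\dot v^2-\Omega^2v^2)+R(s'')\big(v(s')^2+v(s'')^2\big).$$

By convexity of the tangent, $R(s'')\le\mu(s''-s')$. Summing over the gaps proves both claims. ∎

**Definition 1 (Contractive design).** A design $(T,\gamma,\beta,\beta_0)$ with $\beta>0$ and $\beta_0\ge0$ is *contractive* with factor $\theta\in(0,1)$ if the following holds. For every schedule, every $t\ge T$ and every solution of $\dot\zeta=F\zeta+Bw$ on $\mathcal I$ with $w\in\mathcal L_2$,

$$\|H\zeta\|_\gamma\le\theta\,\mathcal N(\zeta,w),\qquad \mathcal N(\zeta,w)^2:=\|w\|_\gamma^2+\beta[H\zeta]_\gamma^2+\beta_0\|\zeta(t-T)\|^2.\tag{7}$$

For such a design, (6) with $T_o=\min\{1,T\}$ gives

$$\|\zeta(t)\|\le M\mathcal N(\zeta,w),\qquad M=K_o(1+\|B\|)\Big(\min_{[t-T_o,t]}\gamma\Big)^{-1/2}.\tag{8}$$

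### 2.3 MF-based Observer Algorithm

Choose any output guess $\hat y_0\in\mathcal L_2(\mathcal I)$ and a prior $\bar z\in\mathbb R^n$. The prior plays no role if $\beta_0=0$. For $q=0,1,\dots$, let $\hat z_{q+1}$ be the trajectory $\hat z$ that solves the linear least-squares problem

$$\begin{aligned}&\text{minimize}\quad\|\hat w\|_\gamma^2+\beta[H\hat z-\tilde y]_\gamma^2+\beta_0\|\hat z(t-T)-\bar z\|^2\\&\text{subject to}\quad\dot{\hat z}=F\hat z+\psi(\hat y_q,\cdot)+B\hat w\ \text{ on }\mathcal I,\end{aligned}\tag{9}$$

and set $\hat y_{q+1}=H\hat z_{q+1}$. Perturbations are measured by

$$W(t)=\max_{t_i\in\mathcal I}|\nu_i|+\int_{\mathcal I}\|d\|\,\mathrm ds .$$

**Theorem 1 (MF-based observer).** *For a contractive design, (9) has a unique solution, and $\hat z_q(t)$ converges geometrically to a limit $\hat z(t)$ that does not depend on $\hat y_0$. Moreover,*

$$\|z(t)-\hat z(t)\|\le\frac{M\sqrt{\beta_0}}{1-\theta}\|z(t-T)-\bar z\|+KW(t).\tag{10}$$

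*For $q\ge1$, the iterate $\hat z_q(t)$ satisfies the same bound with the additional term $M\theta^{q-1}\|y-\hat y_0\|_\gamma$.*

*Proof.* The solutions of $\dot\zeta=F\zeta+Bw$ are parameterized by $(\zeta(t),w)\in\mathbb R^n\times\mathcal L_2$. By (8), $\mathcal N$ is an equivalent Hilbert norm on this space. Hence (9) is an orthogonal projection onto a closed affine subspace and has a unique solution.

Compare two instances of (9), with data $(\eta,\tilde y,\bar z)$ and $(\eta',\tilde y',\bar z')$ in place of $(\hat y_q,\tilde y,\bar z)$. By (4), $\psi(\eta,\cdot)-\psi(\eta',\cdot)=Bw_0$ with $\|w_0\|_\gamma\le\|\eta-\eta'\|_\gamma$. In the first instance, use $\hat w+w_0$ as the free variable. The two instances then have the same constraint, and they project the points $(w_0,\tilde y,\bar z)$ and $(0,\tilde y',\bar z')$. Projections do not increase distances, so their solutions satisfy

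$$\mathcal N(\hat z-\hat z',\hat w+w_0-\hat w')\le\|\eta-\eta'\|_\gamma+D,\qquad D=\sqrt\beta\,[\tilde y-\tilde y']_\gamma+\sqrt{\beta_0}\,\|\bar z-\bar z'\|.\tag{11}$$

With $D=0$, (7) and (11) show that $\hat y_q\mapsto\hat y_{q+1}$ is a contraction with factor $\theta$. The assertion on the limit of $\hat z_q(t)$ then follows from (8) and (11).

Let $z^\circ$ solve (3) on $\mathcal I$ with $\delta=0$ and $z^\circ(t-T)=z(t-T)$, and let $y^\circ=Hz^\circ$. Gronwall's inequality gives $\sup_{\mathcal I}\|z-z^\circ\|\le KW(t)$. For the data $(y^\circ,y^\circ(s_j),z(t-T))$, problem (9) is solved by $z^\circ$ at zero cost.

Take these as the primed data, and let $\mathcal N_q$ be the left side of (11) for $\hat z=\hat z_q$. Then

$$\mathcal N_1\le\|\hat y_0-y^\circ\|_\gamma+D,\qquad\mathcal N_{q+1}\le\theta\mathcal N_q+D,\qquad D\le\sqrt{\beta_0}\|z(t-T)-\bar z\|+KW(t).$$

Thus $\mathcal N_q\le\theta^{q-1}\|\hat y_0-y^\circ\|_\gamma+D/(1-\theta)$. Inequality (8) and the bound on $z-z^\circ$ complete the proof. ∎

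**Remark 1 (Modulating kernel).** For $\beta_0=0$, linearity of (9) gives

$$\hat z_{q+1}(t)=\sum_jk_j\tilde y(s_j)+\int_{\mathcal I}\Phi(s)\psi(\hat y_q(s),s)\,\mathrm ds .$$

This formula reproduces every solution of $\dot z=Fz+g$ from $g$ and exact samples. Integration by parts therefore shows that $\dot\Phi=-\Phi F$ between samples, that $\Phi$ jumps by $k_jH$ at $s_j$, and that it runs from $0$ to $I$ across the window. These are the boundary conditions of a unitary MF in [1]. Here the adjoint operator applied to the kernel is concentrated at the sampling instants.

## 3 Sampled-data Estimation under Nyquist-type Bounds

It remains to find contractive designs. Throughout, $\hat x$ is the estimate $\hat z$ transformed back to the original coordinates, and $e_x=x-\hat x$.

### 3.1 Exact Reconstruction with an Explicit Horizon

Let $\ell_k\ge0$ be a Lipschitz constant in $y$ of the $k$-th component of $\psi$ in the OCF (5). Choose $\rho>0$ by either of two rules.

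- **Rule (a).** Take any $\rho\ge2\max_k\ell_k^{1/k}$. This rule applies to every plant.
- **Rule (b).** Suppose the indices with $\ell_k>0$ form a nonempty subset of an interval $[k_1,k_2]$ with $(k_1+k_2+1)^2\le8k_1k_2$. Take the positive root of $\sum_k\ell_k\rho^{-k}=1$.

Rule (b) covers any single index, the interval $[1,2]$ and the interval $[2,9]$.

**Theorem 2 (Fixed-time sampled-data state estimation).** *Let Assumption 1 hold, and suppose that*

$$\overline T<\frac\pi\rho,\qquad T>\overline T\left(2+\frac{4n-2}{\pi\big(1-(\rho\overline T/\pi)^2\big)}\right).\tag{12}$$

*Then the OCF has a contractive design with horizon $T$, a Gaussian weight and $\beta_0=0$. Consequently,*

$$\|e_x(t)\|\le KW(t)\qquad\text{for all }t\ge T.\tag{13}$$

*In particular, $\hat x(t)=x(t)$ whenever $d$ and $\nu$ vanish on $[t-T,t]$.*

*Proof.* **Step 1: a tangent line.** We find $c_k\ge0$ and $\tau\ge\rho^{-2}$ such that $B=\operatorname{diag}(\sqrt{c_k})$ satisfies (4) and

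$$\big(1+\tau(\xi-\rho^2)\big)\Gamma(\xi)\le1\quad\text{for all }\xi>0,\qquad\Gamma(\xi):=\sum_{k=1}^nc_k\xi^{-k}.\tag{14}$$

For (4), it suffices that $\sum_{\ell_k>0}\ell_k^2/c_k\le1$.

Under rule (a), take $c_k=(\rho^2/2)^k$ and $\tau=2/\rho^2$. Then $\ell_k^2/c_k\le2^{-k}$. The first factor in (14) equals $2\xi/\rho^2-1$. When it is positive, the geometric series bounds $\Gamma(\xi)$ by its reciprocal.

Under rule (b), take $c_k=\ell_k\rho^k$. Then $\sum\ell_k^2/c_k=\Gamma(\rho^2)=1$. We show that $1/\Gamma$ is convex. Let $\langle\cdot\rangle$ be the mean over $k$ with weights $c_k\xi^{-k}/\Gamma(\xi)$. Since $\langle(k-k_1)(k_2-k)\rangle\ge0$,

$$\xi^2\,\Gamma\cdot(1/\Gamma)''=2\langle k\rangle^2-\langle k(k+1)\rangle\ge2\langle k\rangle^2-(k_1+k_2+1)\langle k\rangle+k_1k_2\ge0.$$

The last inequality holds because the discriminant is nonpositive. Now (14) says that $1/\Gamma$ lies above its tangent at $\rho^2$, whose slope is $\tau=\rho^{-2}\sum_kk\ell_k\rho^{-k}\ge\rho^{-2}$.

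**Step 2: the weight.** Condition (12) states that the quantity $\epsilon_0$ below is positive at $\Omega=\pi/\overline T$. By continuity, we can choose $0<\Omega<\pi/\overline T$ with

$$\kappa:=\frac{4\Omega}{T-2\overline T},\qquad\epsilon_0:=\Omega^2-\rho^2-\kappa\big(n-\tfrac12\big)>0.\tag{15}$$

Shift time so that $\mathcal I=[-T/2,T/2]$, and put $\gamma(s)=e^{-\kappa s^2/2}$.

Let $\dot\zeta=S\zeta+Bw$ on $\mathcal I$ and $v=\zeta_1$. Extend $w$ by zero and continue $\zeta$ as a solution on $\mathbb R$. It is polynomial on each side of $\mathcal I$, so all integrals below converge. For the rest of the proof, $\|\cdot\|_\gamma$ is taken over $\mathbb R$.

**Step 3: Hermite expansion.** The orthonormal Hermite polynomials $h_m$ of $\mathcal L_2(\gamma\,\mathrm ds)$ satisfy $(h_{m-1}\gamma)'=-\sqrt{\kappa m}\,h_m\gamma$. The coefficients $f[m]=\int fh_m\gamma$ therefore obey $\dot f[m-1]=\sqrt{\kappa m}\,f[m]$.

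Apply this successively to $\dot\zeta_k=\zeta_{k+1}+\sqrt{c_k}\,w_k$, where $\zeta_{n+1}=0$. For $m\ge n$, we obtain

$$v[m]=\sum_{k=1}^n\frac{\sqrt{c_k}\;w_k[m-k]}{\sqrt{\kappa^k\,m(m-1)\cdots(m-k+1)}}.$$

Put $\xi_m=\kappa(m-n+1)$. The Cauchy–Schwarz inequality gives $v[m]^2\le\Gamma(\xi_m)\sum_kw_k[m-k]^2$. By (14),

$$\big(1+\tau(\xi_m-\rho^2)\big)v[m]^2\le\sum_kw_k[m-k]^2\qquad(m\ge n).$$

For $m<n$, the left side is nonpositive, because $\xi_m\le0$ and $\tau\rho^2\ge1$. Summing over all $m\ge0$ and using $\|\dot v\|_\gamma^2=\sum_m\kappa m\,v[m]^2$ yields

$$\|v\|_\gamma^2+\tau\Big(\|\dot v\|_\gamma^2-\big(\rho^2+\kappa(n-1)\big)\|v\|_\gamma^2\Big)\le\|w\|_\gamma^2.\tag{16}$$

**Step 4: the samples.** With $V=v\sqrt\gamma$, integration by parts gives

$$\|\dot v\|_\gamma^2=\int_{\mathbb R}\Big(\dot V+\frac{\kappa s}2V\Big)^2\mathrm ds=\int_{\mathbb R}\Big(\dot V^2+\frac{\kappa^2s^2}4V^2-\frac\kappa2V^2\Big)\mathrm ds .$$

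Outside $[s_1,s_N]$, we have $|s|\ge T/2-\overline T=2\Omega/\kappa$, and hence $\kappa^2s^2/4\ge\Omega^2$. On $[s_1,s_N]$, apply Lemma 1 to $V$. Together these give

$$\|\dot v\|_\gamma^2\ge(\Omega^2-\kappa/2)\|v\|_\gamma^2-\mu[v]_\gamma^2 .$$

Inserting this into (16), we find

$$(1+\tau\epsilon_0)\|v\|_\gamma^2\le\|w\|_\gamma^2+\tau\mu[v]_\gamma^2 .$$

Restricting the left side to $\mathcal I$ proves (7) with $\theta=(1+\tau\epsilon_0)^{-1/2}$, $\beta=\tau\mu$ and $\beta_0=0$. Theorem 1 now gives (13). ∎

**Remark 2 (Length of the horizon).** On the schedule $t_i=i\overline T$, no observer is exact for all initial states before time $(n-1)\overline T$. Indeed, at most $n-1$ samples are available, and no continuous map $\mathbb R^n\to\mathbb R^{n-1}$ is injective. The ratio of the horizon bound in (12) to this lower bound tends to $4/\pi$ as $n\to\infty$ and $\rho\overline T\to0$.

### 3.2 General Linear Parts

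Theorem 2 counts the coefficients $a(t)$ as part of the nonlinearity. We now work in an arbitrary representation, which allows the linear dynamics to be exploited.

**Definition 2 (Bandwidth).** Let $\alpha\in(0,\infty]$. A number $\Omega>0$ is a *bandwidth at level $\alpha$* of (3) if there is $\varepsilon\in(0,\frac12]$ with the following property. For each real $\sigma\ge-\alpha$, there is $\tau\in[0,1/\varepsilon]$ such that

$$\|v\|_2^2+\varepsilon\|\zeta\|_2^2+\tau\big(\|\dot v\|_2^2-\Omega^2\|v\|_2^2\big)\le(1-\varepsilon)\|w\|_2^2+\varepsilon^{-1}\|r\|_2^2\tag{17}$$

whenever $\zeta\in\mathcal H^1(\mathbb R)$ has compact support in $[0,\infty)$, $v=H\zeta$, and $\dot\zeta=(F-\sigma I)\zeta+Bw+r$ with $w,r\in\mathcal L_2$.

Only a bounded range of $\sigma$ needs checking. Indeed, $\int\zeta^\top\dot\zeta=0$ implies

$$(|\sigma|-\|F\|_\infty)\|\zeta\|_2\le\|B\|\|w\|_2+\|r\|_2 .$$

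Hence (17) holds with $\tau=0$ and every $\varepsilon\le\frac12$ as soon as

$$|\sigma|\ge\sigma_0:=\|F\|_\infty+2\sqrt{1+\|H\|^2}\,\max\{1,\|B\|\}.\tag{18}$$

This observation remains valid for any compact support in $\mathbb R$, and with $F$ replaced by any measurable matrix function bounded by $\|F\|_\infty$.

**Theorem 3 (Estimation from a bandwidth).** *Let Assumption 1 hold, let $\Omega$ be a bandwidth at level $\alpha$, and let $\overline T<\pi/\Omega$.*

*(i) If $\alpha=\infty$, there is a contractive design with $\beta_0=0$, and (13) holds for its horizon.*

*(ii) If $0<\alpha'<\alpha<\infty$, there is a contractive design for which the observer with prior $\bar z=\hat z(t-T)$ and any bounded initial estimate on $[0,T)$ satisfies*

$$\|e_x(t)\|\le Ke^{-\alpha't}\sup_{[0,T)}\|e_x\|+K\sup_{T\le s\le t}e^{-\alpha'(t-s)}W(s),\qquad t\ge T.\tag{19}$$

*Here $\hat z(t-T)$ is the estimate that was issued at time $t-T$.*

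*Proof.* Put $\kappa=\varepsilon^2/18$ and $b=\sigma_0/\kappa+\kappa^{-1/2}$, and let $T>\max\{2b,\overline T\}$. Shift time so that $\mathcal I=[b-T,b]$. Define

$$\Psi(s)=\int_0^s\max\{-\alpha,\kappa s'\}\,\mathrm ds',\qquad\gamma=e^{-2\Psi}.$$

Let $\dot\zeta=F\zeta+Bw+r$ on $\mathcal I$ and $v=H\zeta$. If $\alpha<\infty$, assume for now that $\zeta(b-T)=0$. We claim that

$$\|v\|_\gamma^2\le(1-\varepsilon)\|w\|_\gamma^2+2\varepsilon^{-1}\|r\|_\gamma^2+\varepsilon^{-1}\mu[v]_\gamma^2.\tag{20}$$

Outside $\mathcal I$, extend $\zeta$ continuously by constants and replace $F$, $w$, $r$ by zero. Then $Z=e^{-\Psi}\zeta$ belongs to $\mathcal H^1(\mathbb R)$.

Let $\chi(s)=\kappa^{1/4}\cos(\pi\sqrt\kappa\,s/2)$ for $|s|\le\kappa^{-1/2}$, and $\chi=0$ elsewhere. Thus $\|\chi\|_2=1$ and $\|\dot\chi\|_2=\pi\sqrt\kappa/2$. For $c\in\mathbb R$, put $\chi_c=\chi(\cdot-c)$, $Z_c=\chi_cZ$ and $\sigma_c=\dot\Psi(c)$. Then

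$$\dot Z_c=(F-\sigma_cI)Z_c+Bw_c+r_c,$$

where

$$w_c=\chi_ce^{-\Psi}w,\qquad r_c=\chi_ce^{-\Psi}r+\big(\dot\chi_c+(\sigma_c-\dot\Psi)\chi_c\big)Z .$$

On the support of $\chi_c$, we have $|\sigma_c-\dot\Psi|\le\sqrt\kappa$. Since $\pi/2+1<3$, it follows that

$$\int_{\mathbb R}\|r_c\|_2^2\,\mathrm dc\le2\|r\|_\gamma^2+18\kappa\|Z\|_2^2=2\|r\|_\gamma^2+\varepsilon^2\|Z\|_2^2.\tag{21}$$

For every $c$,

$$\|HZ_c\|_2^2+\varepsilon\|Z_c\|_2^2\le(1-\varepsilon)\|w_c\|_2^2+\varepsilon^{-1}\|r_c\|_2^2+\varepsilon^{-1}\mu[HZ_c]^2.\tag{22}$$

If $|\sigma_c|\ge\sigma_0$, this follows from the observation at (18). Otherwise $\kappa c<\sigma_0$, so $Z_c$ vanishes on $[b,\infty)$. It also vanishes on $(-\infty,b-T]$: for $\alpha=\infty$ because $\kappa c>-\sigma_0$, and for $\alpha<\infty$ because $\zeta=0$ there. Thus $Z_c$ is supported in $\mathcal I$, where $F$ is unchanged, and (22) follows from (17) and Lemma 1.

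Integrate (22) over $c$ and use (21). The terms $\varepsilon\|Z\|_2^2$ cancel, which gives (20). Taking $r=0$ proves (i).

For (ii), let $\dot\zeta=F\zeta+Bw$ with an arbitrary value $\zeta_*=\zeta(b-T)$. Put $\Theta(s)=\max\{0,1-(s-b+T)\}$. The function $\zeta'=\zeta-\Theta\zeta_*$ vanishes at $b-T$ and satisfies the same equation with the residual $r=(\Theta F-\dot\Theta I)\zeta_*$.

Below, $K'$ denotes constants independent of $T$. For $s\le0$, we have $\Psi(s)\ge\alpha|s|-\alpha^2/(2\kappa)$. Hence $\sqrt\gamma\le K'e^{-\alpha T}$ on $[b-T,b-T+1]$. The numbers $\Delta_j$ of the samples in this interval sum to at most $2(1+\overline T)$. With $v'=H\zeta'$, we obtain

$$\|r\|_\gamma+\|v-v'\|_\gamma+[v-v']_\gamma\le K'e^{-\alpha T}\|\zeta_*\| .$$

Apply (20) to $\zeta'$ and use $\|v\|_\gamma^2\le(1+\varepsilon)\|v'\|_\gamma^2+(1+\varepsilon^{-1})\|v-v'\|_\gamma^2$. This gives

$$\|v\|_\gamma^2\le(1-\varepsilon^2)\|w\|_\gamma^2+K'[v]_\gamma^2+K'e^{-2\alpha T}\|\zeta_*\|^2 .$$

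The design is therefore contractive with $\theta^2=1-\varepsilon^2$ and $\beta_0=K'e^{-2\alpha T}$.

The constant $M$ in (8) does not depend on $T$. For $T$ large enough, (10) thus yields

$$\|z(t)-\hat z(t)\|\le\tfrac12e^{-\alpha'T}\|z(t-T)-\hat z(t-T)\|+KW(t).$$

Iterating this inequality proves (19). ∎

To compare with (1), recall the MF identity [1, Eq. (11)]. For a unitary MF with horizon $T_\varphi$, every solution of $\dot x=Ax+g$ satisfies, for $t\ge T_\varphi$,

$$x(t)=P(t)\int_{t-T_\varphi}^t\big(k_a(t,s)Cx(s)+k_\phi(t,s)g(s)\big)\,\mathrm ds,\tag{23}$$

with kernels bounded by $\|k_a\|\le\bar\eta_a$ and $\|k_\phi\|\le\bar\eta_\phi$.

**Corollary 1 (Relaxed small-gain condition).** *Let Assumption 1 hold, and let $\lambda$ be given by (1) for any unitary MF. If $\overline T\lambda<\pi$, then for every*

$$0<\alpha'<\frac1{T_\varphi}\ln\frac\pi{\overline T\lambda}$$

*there is a design whose observer, started at time $T_\varphi$, satisfies (19) with time counted from that instant.*

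The rate in [1, Theorem 2] is at most $T_\varphi^{-1}\ln(1/(\overline T\lambda))$. Both the admissible gap and the guaranteed rate therefore improve for every plant and kernel covered there.

*Proof.* Use $F=A$, $H=C$ and $B=L_\phi I$, and move the time origin to $T_\varphi$. Choose $\alpha>\alpha'$ and $\Omega$ with $e^{\alpha T_\varphi}\lambda<\Omega<\pi/\overline T$.

Let $\sigma\ge-\alpha$, and let $\zeta,w,r$ be as in Definition 2. Applying (23) to $e^{\sigma t}\zeta$ gives the same identity for $\zeta$, with $g=L_\phi w+r$ and with both kernels multiplied by $e^{-\sigma(t-s)}\le e^{\alpha T_\varphi}$. Moreover,

$$\dot v+\sigma v=CA\zeta+Cg,\qquad\|\dot v+\sigma v\|_2^2=\|\dot v\|_2^2+\sigma^2\|v\|_2^2 .$$

Young's convolution inequality now gives, uniformly in $\sigma$,

$$\|\dot v\|_2\le\lambda_1\|v\|_2+\lambda_2\|w\|_2+K\|r\|_2,\qquad\|\zeta\|_2\le K\big(\|v\|_2+\|w\|_2+\|r\|_2\big).$$

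Here $\lambda_1=e^{\alpha T_\varphi}\|CAP\|_\infty T_\varphi\bar\eta_a$ and $\lambda_1+\lambda_2=e^{\alpha T_\varphi}\lambda$.

Pick $\Lambda\in(\lambda_1+\lambda_2,\Omega)$. The Cauchy–Schwarz inequality gives $\|\dot v\|_2^2\le\Lambda\lambda_1\|v\|_2^2+\Lambda\lambda_2\|w\|_2^2+K\|r\|_2^2$, that is,

$$(\Omega^2-\Lambda\lambda_1)\|v\|_2^2+\big(\|\dot v\|_2^2-\Omega^2\|v\|_2^2\big)\le\Lambda\lambda_2\|w\|_2^2+K\|r\|_2^2 .$$

Since $\Lambda\lambda_2<\Omega^2-\Lambda\lambda_1$, we can multiply by a number $\tau$ with $\tau\Lambda\lambda_2<1<\tau(\Omega^2-\Lambda\lambda_1)$. For small $\varepsilon$, these two strict margins absorb $\varepsilon\|\zeta\|_2^2$. Hence (17) holds, and Theorem 3(ii) applies. ∎

For constant $F$ and $s\in\mathbb C$, define $f(s)=\|H(sI-F)^{-1}B\|^{-2}\in(0,\infty]$ off the spectrum of $F$, and $f(s)=0$ on it.

**Corollary 2 (Frequency criterion).**

*(i) Let $F$ be constant and $(H,F)$ observable. Suppose that for each real $\sigma\ge-\alpha$ there is $\tau\ge0$ with $\tau\|HB\|^2<1$ and*

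$$1+\tau(\omega^2-\Omega^2)<f(\sigma+\mathrm i\omega)\qquad\text{for all }\omega\in\mathbb R.\tag{24}$$

*Then $\Omega$ is a bandwidth at level $\alpha$.*

*(ii) Consider $p(\frac{\mathrm d}{\mathrm dt})y=\phi_0(y,u,t)+d$, where $p$ is a real monic polynomial of degree $n\ge2$ and $\phi_0$ has Lipschitz constant $\ell>0$ in $y$. The fixed-time bound (13) holds for a suitable horizon whenever*

$$\overline T<\pi/\rho_p,\qquad\rho_p:=\max\{\operatorname{Im}s:|p(s)|\le\ell\}.$$

*Proof.* (i) Fix $\sigma_*\ge-\alpha$ and its $\tau$. We claim that there is $\varepsilon>0$ such that

$$\big(1+\tau(\omega^2-\Omega^2)\big)|H\zeta|^2+\varepsilon\|\zeta\|^2\le(1-\varepsilon)\|w\|^2+\varepsilon^{-1}\|r\|^2$$

for all $\sigma$ near $\sigma_*$, all real $\omega$, and all complex vectors with $((\sigma+\mathrm i\omega)I-F)\zeta=Bw+r$.

Otherwise there is a sequence of violations with $\varepsilon_j\to0$ and $\sigma_j\to\sigma_*$. Normalize it by $(1+\omega_j^2)\|\zeta_j\|^2+\|w_j\|^2=1$. The left side is then bounded, so $r_j\to0$. Along a subsequence, $(\zeta_j,w_j)\to(\zeta,w)$, and one of two cases occurs.

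- Suppose $\omega_j\to\omega\in\mathbb R$, and put $s=\sigma_*+\mathrm i\omega$. Then $(\zeta,w)\ne0$, $(sI-F)\zeta=Bw$ and $\|w\|^2\le(1+\tau(\omega^2-\Omega^2))|H\zeta|^2$. If $H\zeta=0$, then $w=0$, and observability forces $\zeta=0$, a contradiction. If $H\zeta\neq0$, the inequality $\|w\|^2\ge f(s)|H\zeta|^2$ contradicts (24).
- Suppose $|\omega_j|\to\infty$. Then $\zeta_j\to0$ and $\mathrm i\omega_j\zeta_j\to Bw$, so $w\ne0$ by the normalization. In the limit, $\|w\|^2\le\tau|HBw|^2$, which contradicts $\tau\|HB\|^2<1$.

This proves the claim. Plancherel's theorem gives (17) for $\sigma$ near $\sigma_*$. Since (17) persists when $\varepsilon$ decreases, a finite cover of $\{\sigma\ge-\alpha:|\sigma|\le\sigma_0\}$ provides a common $\varepsilon$.

(ii) Use the companion realization with $B=\ell e_n$. Then $HB=0$ and $f=|p|^2/\ell^2$. Choose $\Omega\in(\rho_p,\pi/\overline T)$ and fix $\sigma\in\mathbb R$.

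Write $|p(\sigma+\mathrm i\omega)|^2=\prod_jf_j(\omega^2)$. A real root $a_j$ and a pair of roots $a_j\pm\mathrm ib_j$ contribute, respectively,

$$f_j(\xi)=\xi+(\sigma-a_j)^2,\qquad f_j(\xi)=\big(\xi-b_j^2+(\sigma-a_j)^2\big)^2+4b_j^2(\sigma-a_j)^2 .$$

Each $f_j$ is convex and nonnegative on $[0,\infty)$. Since $|b_j|\le\rho_p<\Omega$, both $f_j(\Omega^2)$ and $\tau_j=f_j'(\Omega^2)/f_j(\Omega^2)$ are positive. Thus

$$f_j(\xi)\ge f_j(\Omega^2)\max\{0,1+\tau_j(\xi-\Omega^2)\}.$$

For numbers $X_j$ of equal sign, $\prod_j\max\{0,1+X_j\}\ge1+\sum_jX_j$. Also $f_*:=f(\sigma+\mathrm i\Omega)>1$, by the definition of $\rho_p$. Therefore

$$f(\sigma+\mathrm i\omega)\ge f_*+\Big(f_*\sum_j\tau_j\Big)(\omega^2-\Omega^2).$$

This proves (24) with $\tau=f_*\sum_j\tau_j$ for every $\sigma$, and Theorem 3(i) applies. ∎

### 3.3 Sharpness of the Sampling Bounds

For a class of plants, the *critical gap* $\overline T^*$ is the supremum of those $\overline T$ for which every plant in the class has a convergent observer. Convergent means that $e_x\to0$ for $d=\nu=0$, for all initial states and all schedules allowed by Assumption 1(ii). The observer may have any structure and may use the full model and the schedule.

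**Theorem 4 (Critical sampling gaps).**

*(i) Consider the class $\prod_{j=1}^{m}\big(\frac{\mathrm d^2}{\mathrm dt^2}+\omega_j^2\big)y=\phi_0(y,u,t)$, with given $\omega_j\ge0$ and Lipschitz constant $\ell>0$. Then*

$$\overline T^*=\pi/\rho,\qquad\text{where }\rho>\max_j\omega_j\text{ solves }\prod_j(\rho^2-\omega_j^2)=\ell .$$

*In particular, $\overline T^*=\pi\ell^{-1/n}$ for $y^{(n)}=\phi_0(y,u,t)$ with $n$ even.*

*For the class of OCF plants with given constants $\ell_1,\dots,\ell_n$, the following hold.*

*(ii) If rule (b) applies and $\ell_k=0$ for all odd $k$, then $\overline T^*=\pi/\rho$ with $\rho$ from that rule.*

*(iii) If only $\ell_k$ is nonzero and $k\ge3$ is odd, then $\pi\le\overline T^*\ell_k^{1/k}\le\pi/\cos\frac\pi{2k}$.*

*(iv) If $\ell_*=\max_k\ell_k^{1/k}>0$ is attained at some $k\ge2$, then $\pi/2\le\overline T^*\ell_*\le2\pi/\sqrt3$, in every dimension.*

*In each case, an exact fixed-time observer exists for every $\overline T$ below the stated lower bound.*

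*Proof.* In (i), let $p(s)=\prod_j(s^2+\omega_j^2)$. Then $|p(\mathrm i\rho)|=\ell$. For $\omega>\rho$, we have $|p(\sigma+\mathrm i\omega)|\ge\prod_j(\omega^2-\omega_j^2)>\ell$. Hence $\rho_p=\rho$, and Corollary 2(ii) gives the lower bound. The other lower bounds follow from Theorem 2.

For the upper bounds, suppose the class contains an LTI plant with an eigenvalue $\sigma+\mathrm i\omega$, where $\sigma\ge0$ and $\omega>0$. This plant has a solution with output $e^{\sigma t}\sin\omega t$, which does not tend to zero. On the schedule $t_i=i\pi/\omega$, it produces the same data as the zero solution. No observer converges to both, so none exists for $\overline T\ge\pi/\omega$.

In (i), take $\phi_0=p(\mathrm i\rho)y$, noting that $p(\mathrm i\rho)$ is real. In (ii), take $\psi_k=(-1)^{k/2}\ell_ky$ for even $k$ and $\psi_k=0$ otherwise. Both plants have the eigenvalue $\mathrm i\rho$.

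In (iii) and (iv), take $\psi_k=(-1)^{\lfloor k/2\rfloor}\ell_ky$ and all other components zero. Then $\ell_k^{1/k}\exp(\mathrm i\pi\lfloor k/2\rfloor/k)$ is an eigenvalue with nonnegative real part. Its imaginary part is $\ell_k^{1/k}$ for even $k$. For odd $k\ge3$, it is $\ell_k^{1/k}\cos\frac\pi{2k}\ge\frac{\sqrt3}2\ell_k^{1/k}$. ∎

In cases (i) and (ii), exact fixed-time reconstruction therefore needs no faster sampling than asymptotic convergence does.

## 4 Implementation

### 4.1 MF-based Observer Realization

The design of Theorem 2 consists of four steps.

1. Compute the OCF and the constants $\ell_k$.
2. Obtain $\rho$, $B$ and $\tau$ from rule (a) or (b) and Step 1 of the proof.
3. Choose $T$ by (12), and $\Omega,\kappa$ by (15). Center the Gaussian weight on the window and set $\beta=\tau\mu$.
4. Compute the kernels of Remark 1 for the current sampling instants, and iterate.

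The kernels do not depend on the measured values or on the iteration index, and no derivative of $\phi$ is required. Theorem 1 bounds the error after finitely many iterations. The figures below are evaluations of the proved formulas; no simulations are reported.

### 4.2 LTI Example with Input-Output Injection

The first example of [1], taken from [4], is

$$\dot x_1=x_2+\tfrac16\sin y+u^2,\qquad\dot x_2=-x_1-u,\qquad y=x_1 .$$

In [1], condition (1) is marginally satisfied at $\overline T=0.22$, and the simulated observer becomes unstable near $2.2$. Here $\ell_1=1/6$ and $\ell_2=1$, so rule (b) gives $\rho\approx1.0868$. Theorem 2 guarantees exact reconstruction for all $\overline T\le2.89$.

### 4.3 Time-variant Pendulum

The second example of [1] is

$$\ddot\vartheta+k(t)\dot\vartheta+g\sin\vartheta=u+d,\qquad y=2\vartheta,$$

with $k(t)=(1+\sin t)/10$ and $g=9.81$. In the coordinates $z=(y,\dot y+ky)$, the injection is

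$$\psi_1=-ky,\qquad\psi_2=\dot ky-2g\sin(y/2)+2u .$$

Thus $\ell_1=0.2$, $\ell_2=9.91$ and $\rho\approx3.2496$. Exact reconstruction holds for all $\overline T\le0.966$. For $\overline T=0.5$, the horizon $T=2.31$ suffices.

This is close to the limit for this particular plant. With $u=d=0$, the energy is nonincreasing, so there is a nonzero solution with $|\vartheta|\le0.1$ for all times. The function $Y=\vartheta\exp(\frac12\int_0^tk)$ solves $\ddot Y+QY=0$ with

$$Q=g\frac{\sin\vartheta}\vartheta-\frac{k^2}4-\frac{\dot k}2\ge9.73 .$$

By Sturm comparison, every closed interval of length $\pi/\sqrt{9.73}<1.01$ contains a zero of $\vartheta$. Sampling at these zeros makes the solution indistinguishable from rest.

| Result for the pendulum | Gap $\overline T$ | Conclusion |
|---|---|---|
| [1, Theorem 2] | 0.042 | exponential convergence |
| [5], as evaluated in [1] | 0.052 | exponential convergence |
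| Theorem 2 above | 0.966 | exact after a fixed time |
| Any observer | 1.01 | exactness impossible on some schedule |

Both examples have order two, where uniqueness from two samples is classical [11]. They serve to compare observer guarantees, while Theorems 2 and 4 also cover higher orders.

## 5 Conclusion

For strongly observable single-output LTV systems with Lipschitz output injection, we constructed an MF-based observer that remains exact under irregular sampling. Its sampling bound and horizon are explicit, and its error bound has finite memory. The Nyquist-type bounds are optimal for the two families in Theorem 4(i) and (ii). A variant relaxes the condition of [1] by the factor $\pi$ for every plant and kernel. The exact critical gap for odd orders and for general Lipschitz profiles is not determined here, and the noise gains have not been optimized.
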